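# Kullback–Leibler Factorization Removes the Dimension from Histogram Bin Width Rates, and Least Squares Factorization Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d$-dimensional histogram with bin width $h$ is universally consistent only if $nh^d\to\infty$. Certain estimators restricted to low nonnegative PARAFAC or Tucker rank are known to avoid the exponent $d$. The method used in practice is different: one bins the data and factorizes the resulting tensor. We determine the bin widths at which this method works, for both decompositions and both standard factorization losses. With the Kullback–Leibler loss, some choice of ranks gives universal $L^1$ consistency if and only if $h\to0$ and $nh\to\infty$. With the squared loss, some choice of ranks does so if and only if $h\to0$ and $nh^d\to\infty$, the condition for the unfactorized histogram. The positive result follows from a Hellinger oracle inequality for unregularized maximum likelihood over these nonconvex models. It holds for every density, and its dependence on the approximation error is sharp.

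## 1 Introduction

The histogram is the simplest nonparametric density estimator, and it shows the curse of dimensionality in an exact form. Given $n$ samples in $d$ dimensions and bins of width $h$, it converges in $L^1$ to every density if and only if $h\to0$ and $nh^d\to\infty$ [8].

Vandermeulen [19] proposed limiting the dependence between features by restricting histograms to one of two low-rank forms. The *multi-view model* and the *Tucker model* are, respectively,

$$\sum_{i=1}^k w_i\, f_{1,i}(x_1)\cdots f_{d,i}(x_d)\qquad\text{and}\qquad \sum_{i_1,\dots,i_d=1}^k W_{i_1,\dots,i_d}\, f_{1,i_1}(x_1)\cdots f_{d,i_d}(x_d).\tag{1}$$

Here the $f_{j,i}$ are one-dimensional histograms, and the weights are nonnegative and sum to one. He proved that a selection procedure run over a cover of either model is universally consistent when $h\to0$, $nh/\log(1/h)\to\infty$ and $k$ grows slowly. His experiments use another estimator, a least squares factorization of the standard histogram, for which no guarantee is given.

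This suggests a question: *does factorizing the histogram remove the exponent $d$?* Nonnegative factorization has two standard objectives [14], the squared error and the Kullback–Leibler (KL) divergence. We show that they give opposite answers. For either model in (1) and every $d\ge2$, the conditions are as follows.

| Estimator | Universal consistency is attainable if and only if |
|---|---|
| Standard histogram [8] | $h\to0$ and $nh^d\to\infty$ |
| Least squares factorization (Corollary 2.2) | $h\to0$ and $nh^d\to\infty$ |
| KL factorization (Corollary 2.1) | $h\to0$ and $nh\to\infty$ |

KL factorization thus meets exactly the condition for a one-dimensional histogram, while least squares gains nothing. More data does not rescue a low-rank least squares fit either. If the rank is a vanishing fraction of the full rank then, for a generic density, the $L^1$ error approaches its largest possible value along a subsequence.

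The cause is a difference in robustness. A general density is a low-rank density plus a small, arbitrary remainder, so a universally consistent estimator must tolerate such remainders. Least squares is often recommended as a robust substitute for maximum likelihood [17]. In these models the roles are reversed. A remainder of mass $\eta$ moves the likelihood fit by $O(\sqrt{d\eta\log(1/\eta)})$ in $L^1$, whatever the rank and the number of bins. A remainder of arbitrarily small mass can capture almost all the mass of the least squares fit.

### 1.1 Previous Work

The results of [19] were extended to finite-sample bounds in [21] and to infinite multi-view models in [20]. The theory in those papers also concerns selection from a cover.

Spectral estimators for distributions of exactly low rank appear in [13, 5] and, for tensors, in [18]. They rescale or partition the histogram before fitting it, which reflects the known mismatch between the squared loss and $\ell^1$ error. Chi and Kolda [6] give experimental evidence that the KL loss is preferable for sparse counts. Ghalamkari et al. [10] replace it by $\alpha$-divergences, in part to reduce sensitivity to outliers. We know of no earlier result on the universal consistency of either plain factorization.

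KL factorization is maximum likelihood estimation. Classical bounds for sieve maximum likelihood [22] measure the approximation error in divergences that can be infinite when the Hellinger distance is small. In general models this cannot be avoided [3]. Rohatgi et al. [16] prove Hellinger oracle inequalities for maximum likelihood in autoregressive models, with a factor that grows with the sequence length and depends on a lower bound for the densities. Convex models are a known exception, where maximum likelihood is stable under misspecification [15, 2]. The models in (1) are neither convex nor bounded below, and Lemma 2.1 serves as our substitute for convexity.

We borrow three techniques. Truncation of the log-likelihood ratio is used in [22]. Control of Hellinger error through the VC complexity of likelihood ratios is central to $\rho$-estimation [1, 2]; see also [7] on minimum-distance estimators. The split into heavy and light entries in Lemma 2.4 is in the spirit of Kahn and Szemerédi [9].

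## 2 Theoretical Results

As in [19], we work on $[0,1)^d$ with $b=1/h$ bins per axis. Throughout, $d\ge2$. In asymptotic statements $d$ is fixed, and $b$ and $k$ are deterministic functions of $n$.

### 2.1 Notation

Let $\mathcal D_d$ be the set of densities on $[0,1)^d$ and let $[b]=\{1,\dots,b\}$. We identify a histogram with its tensor of bin probabilities, indexed by the *cells* $x\in[b]^d$. A *line* is a set of cells obtained by fixing all coordinates but one. For a tensor $T$, a set $A$ and a function $\varphi$, we write $T(A)=\sum_{x\in A}T(x)$ and $T(\varphi)=\sum_xT(x)\varphi(x)$. Norms of tensors and matrices are entrywise unless stated otherwise.

The Hellinger distance is $H(p,q)=\|\sqrt p-\sqrt q\|_2$, and it satisfies $H^2(p,q)\le\|p-q\|_1\le2H(p,q)$. Our identification preserves both $H$ and $\|\cdot\|_1$.

The symbol $\mathcal R=\mathcal R^k_{d,b}$ denotes either of the two classes in (1). Every statement applies to both. Let $D$ be the number of parameters, and let $k_{\max}$ be a rank at which $\mathcal R$ contains all histograms:

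$$\text{multi-view: } D=dbk+k,\quad k_{\max}=b^{d-1};\qquad\quad \text{Tucker: } D=dbk+k^d,\quad k_{\max}=b.$$

Let $\mu$ be the standard histogram of $X_1,\dots,X_n\overset{iid}\sim p$. We study

$$V_n^{\rm KL}\in\arg\max_{T\in\mathcal R}\ \mu(\log T),\qquad\qquad V_n^{\rm LS}\in\arg\min_{T\in\mathcal R}\ \|\mu-T\|_2 .$$

The first minimizes $\mathrm{KL}(\mu\|T)$. The second is the estimator formulated in Section 3 of [19]. Both exist by compactness, and ties may be broken by any measurable rule. An estimator $V_n$ is *universally consistent* if $\mathbb E\|V_n-p\|_1\to0$ for every $p\in\mathcal D_d$.

### 2.2 Preliminary Results

We prove Lemma 2.3 here. All other proofs are given in full in the appendix. The first lemma comes from averaging the parameters of two elements of $\mathcal R$.

**Lemma 2.1.** *For $q,r\in\mathcal R$ and $\alpha\in[0,1]$ there is $\tilde q\in\mathcal R$ with $\tilde q\ge(1-\alpha)^{d+1}q+\alpha^{d+1}r$ entrywise.*

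The weight $\alpha^{d+1}$ is tiny, but the likelihood sees only its logarithm. The next fact is well known for matrices [12].

**Lemma 2.2.** *If $\nu$ is a probability tensor and $r$ maximizes $\nu(\log r)$ over $\mathcal R$, then $r$ and $\nu$ have the same one-dimensional marginals.*

The following deterministic lemma is the core of our positive results.

**Lemma 2.3.** *Let $\nu$ be a probability tensor, let $q,r\in\mathcal R$, and let $0<\varepsilon\le1/2$. Suppose that*

1. *$\nu(\log r)\ge\max_{T\in\mathcal R}\nu(\log T)-\varepsilon^2$;*
2. *$|\sqrt{\nu(A)}-\sqrt{q(A)}|\le\varepsilon$ for every set $A$ of the form $\{q>\lambda r\}$ or $\{q<\lambda r\}$ with $\lambda>0$.*

*Then $H^2(q,r)\le88(d+1)\,\varepsilon^2\log(1/\varepsilon)$.*

*Proof.* Put $d'=d+1$, $\alpha=\varepsilon^2$ and $\Lambda=d'\log(1/\alpha)>2$. Let $z=\log(q/r)\in[-\infty,\infty]$, with $z=0$ where $q=r=0$, and set
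$$\varphi=\max\{-\Lambda,\ \min\{z,2\}\},\qquad K=q(\varphi).$$

We first bound $\nu(\varphi)$. The uniform tensor lies in $\mathcal R$, so assumption 1 forces $r>0$ on the support of $\nu$. On that support the tensor from Lemma 2.1 satisfies
$$\log(\tilde q/r)\ge d'\log(1-\alpha)+\max\{z,-\Lambda\}\ge\varphi-2d'\alpha .$$
Assumption 1 gives $\nu(\log(\tilde q/r))\le\varepsilon^2$, and hence
$$\nu(\varphi)\le3d'\varepsilon^2.\tag{2}$$

Next we claim that
$$H^2(q,r)\le K\qquad\text{and}\qquad q(\varphi^2)\le4K.\tag{3}$$
Write $K=\sum_x(q\varphi+r-q)(x)$. Where $q=0$, the summand is $r=(\sqrt q-\sqrt r)^2$. Elsewhere it is $q\,(\varphi+e^{-z}-1)$, so it suffices to show that
$$\varphi+e^{-z}-1\ge\max\{(1-e^{-z/2})^2,\ \varphi^2/4\}.$$
For $z\ge2$ the left side is at least $1$ and the right side equals $1$. For $z\le2$ we have $\varphi\ge z$ and $|\varphi|\le|z|$. The first bound then follows from $e^{-z/2}\ge1-z/2$. The second holds because $(z+e^{-z}-1)/z^2=\int_0^1(1-t)e^{-tz}dt$ is decreasing and exceeds $1/4$ at $z=2$. This proves (3).

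Finally we compare $K$ with $\nu(\varphi)$. For $t>0$, each of the sets $\{\varphi>t\}$ and $\{\varphi<-t\}$ is empty or is covered by assumption 2. For such a set, $|\nu(A)-q(A)|\le\varepsilon^2+2\varepsilon\sqrt{q(A)}$. Integrating over $t$ gives
$$K-\nu(\varphi)\le2\Lambda\varepsilon^2+4\varepsilon\int_0^\Lambda\sqrt{q(|\varphi|>t)}\,dt.$$
By Cauchy–Schwarz and (3), the integral is at most
$$\varepsilon+\Big(\int_\varepsilon^\Lambda\frac{dt}t\Big)^{1/2}\Big(\int_0^\infty t\,q(|\varphi|>t)\,dt\Big)^{1/2}\le\varepsilon+\sqrt{2K\Lambda},$$
where we used $\log(\Lambda/\varepsilon)=\log\Lambda+\Lambda/(2d')\le\Lambda$. Now apply (2) and the inequality $4\varepsilon\sqrt{2K\Lambda}\le K/2+16\Lambda\varepsilon^2$ to get
$$K/2\le(3d'+4+18\Lambda)\varepsilon^2\le22\Lambda\varepsilon^2.$$
The lemma follows from (3). ∎

For least squares we need a large set of cells with the following property. A nonnegative rank-one tensor that nearly vanishes outside the set can contribute substantially to only one of its cells.

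**Lemma 2.4.** *For every integer $\ell\ge1$ there is $m_0=m_0(d,\ell)$ such that the following holds. If $m\ge m_0$ and $k\le m^{d-1}/(8d)$, there is a set $A\subset[m]^d$ with $|A|=k$ such that every nonnegative rank-one tensor $S$ on $[m]^d$, with a largest entry at $y^*$, satisfies*
$$S(A\setminus\{y^*\})\le3d^{3/2}\|S\,\mathbb 1_{A^c}\|_2+\frac d\ell\|S\|_1.$$

With this set we construct a tensor of small mass whose least squares fit has large mass.

**Lemma 2.5.** *For every $\gamma\in(0,1)$ there is $c=c(d,\gamma)>0$ such that the following holds whenever $k\le c\,k_{\max}$. There are a nonnegative tensor $G$ with $\|G\|_1\le\gamma$ and a set $B$ of at most $\gamma b^d$ cells such that, if $\|\nu-G\|_2\le c/\sqrt k$, then every minimizer $T\in\mathcal R$ of $\|\nu-T\|_2$ has $T(B)\ge1-\gamma$.*

*Proof sketch.* Consider a matrix with one large entry and two long, faint arms along the row and the column of that entry. A rank-one matrix that fits both arms must also fill in the square that they span. This square has a much smaller $\ell^2$ norm than the arms and a much larger mass. We place $k$ such matrices at the positions given by Lemma 2.4, which forces most of them to be fitted by a single component. ∎

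### 2.3 Main Theoretical Results

Let $\omega(x)=x\log(e/x)$ for $0<x\le1$, and let $\omega(x)=1$ for $x>1$. Our first theorem makes no assumption on $p$.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for all $d,b,k$, all $n\ge D$, all $t>0$ and all $p\in\mathcal D_d$, with probability at least $1-e^{-t}$,*
$$H^2(p,V_n^{\rm KL})\le C\,d\;\omega\!\left(\min_{q\in\mathcal R}H^2(p,q)+\frac{D\log(edn/D)+t}{n}\right).$$

*Proof sketch.* The sets in Lemma 2.3 are defined by polynomial inequalities in $D$ parameters. A count of sign patterns and the relative VC inequality verify assumption 2. ∎

**Corollary 2.1.** *If $b\to\infty$, $k\to\infty$ and $n/D\to\infty$, then $V_n^{\rm KL}$ is universally consistent. Given a sequence $b$, there is a sequence $k$ for which $V_n^{\rm KL}$ is universally consistent if and only if $b\to\infty$ and $n/b\to\infty$.*

Theorem 2.1 multiplies an approximation error $\eta$ by a factor of order $d\log(1/\eta)$. This factor cannot be improved, even with three bins, rank two and unlimited data.

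**Theorem 2.2.** *Let $b=3$ and $k=2$. For every $d\ge2$ and all sufficiently small $\eta>0$, there is $p\in\mathcal D_d$ with $\min_{q\in\mathcal R}\|p-q\|_1\le2\eta$ such that, almost surely,*
$$\liminf_{n\to\infty}\|V_n^{\rm KL}-p\|_1\ge\tfrac1{12}\sqrt{d\,\eta\log(1/\eta)}.$$
*In particular, $\min_{q\in\mathcal R}H^2(p,q)\le2\eta$ while $\liminf H^2(p,V_n^{\rm KL})\ge d\eta\log(1/\eta)/576$.*

We now turn to least squares. Small ranks fail through lack of robustness, and large ranks fail through overfitting.

**Theorem 2.3.**

*(a) If $\liminf k/\min\{n,k_{\max}\}=0$, then*
$$\limsup_{n\to\infty}\ \mathbb E\|V_n^{\rm LS}-p\|_1=2$$
*for all $p$ in a dense $G_\delta$ subset of $(\mathcal D_d,\|\cdot\|_1)$.*

*(b) If $\liminf k/\min\{n,k_{\max}\}>0$ and $\liminf n/b^d<\infty$, then $V_n^{\rm LS}$ is inconsistent for the uniform density.*

**Corollary 2.2.** *Given a sequence $b$, there is a sequence $k$ for which $V_n^{\rm LS}$ is universally consistent if and only if $b\to\infty$ and $n/b^d\to\infty$. Every such sequence $k$ satisfies $\liminf k/k_{\max}>0$.*

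The densities in Theorem 2.3(a) may be very irregular. However, an exponent proportional to $d$ already appears for smooth separable densities fitted at the correct rank.

**Proposition 2.1.** *Let $d\ge3$, $k=1$ and $n=o\big(b^{\lfloor(d-1)/2\rfloor+1/6}\big)$. For every bounded $p\in\mathcal D_d$, the smallest $L^1$ distance between a one-dimensional marginal of $V_n^{\rm LS}$ and the uniform density tends to zero in probability. In particular, $V_n^{\rm LS}$ is inconsistent for $p(x)=\prod_j2x_j$.*

### 2.4 Discussion

By Corollary 2.2, a universally consistent least squares fit must have a number of parameters of order at least $b^d$. The KL fit needs only $n/D\to\infty$ as $b$ and $k$ grow. This matches the proofs of Theorems 2.3 and 2.4 in [19], which show that no estimator is uniformly consistent on $\mathcal R$ when $k\le b$ and $n/D\to0$. Using the likelihood does have a cost: by Theorem 2.2, the KL fit does not satisfy the factor-3 oracle inequality in $L^1$ that holds for the selection procedure of [19].

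Since Lemma 2.3 is deterministic, Theorem 2.1 tolerates inexact optimization and corrupted data. Suppose that the average log-likelihood is maximized only to within $\tau$, and that an adversary replaces a fraction $\gamma$ of the sample. The replacement changes each $\sqrt{\mu(A)}$ by at most $\sqrt\gamma$. So the same proof applies with $\tau+\gamma$ added to the argument of $\omega$.

The proof of Theorem 2.1 uses only that the cell probabilities are homogeneous polynomials with nonnegative coefficients on a convex set of nonnegative parameters. It therefore applies to any discrete Bayesian network with hidden nodes, including hidden Markov models and latent trees. In that case $d+1$ is replaced by the number of nodes.

Both objectives are nonconvex, and we make no claim about the local optima found by particular algorithms. Our negative results are asymptotic, so they do not conflict with the small-sample gains reported in [19]. We have not determined the exact threshold for least squares over bounded densities.

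## 3 Conclusion

Factorizing the standard histogram achieves the one-dimensional bin width rate for every density, provided that the factorization minimizes KL divergence. No cover, penalty or smoothing is needed. With the squared loss, no choice of ranks enlarges the set of bin widths at which the histogram is universally consistent.

## A Proofs Omitted from Main Text

**Proof of Lemma 2.1.** The parameters in (1) range over a product of simplices. Each cell probability is a sum of products of $d+1$ parameters. Let $\theta$ and $\theta'$ be parameters for $q$ and $r$, and let $\tilde q$ have parameters $(1-\alpha)\theta+\alpha\theta'$. Expand each product and discard the mixed terms, which are nonnegative. ∎

**Proof of Lemma 2.2.** Let $\nu_j$ and $r_j$ be the $j$th marginals. Since $r>0$ on the support of $\nu$, the formula $r'(x)=r(x)\nu_j(x_j)/r_j(x_j)$, with $0/0=0$, defines a probability tensor. It lies in $\mathcal R$: multiply each factor on axis $j$ by $\nu_j/r_j$ and absorb the normalizing constants into the weights. Optimality of $r$ gives
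$$0\ge\nu(\log r')-\nu(\log r)=\mathrm{KL}(\nu_j\|r_j),$$
so $r_j=\nu_j$. ∎

**Proof of Lemma 2.4.** Say that a point $y\in[m]^d$ *uses* the $d$ pairs $(j,y_j)$. We first find a set $A$ such that

* (i) no line contains two points of $A$;
* (ii) for every $t\le\ell^d$, any $t$ points of $A$ together use at least $t$ pairs.

Select each point independently with probability $1/(4dm)$. The expected number of selected points is $m^{d-1}/(4d)$. The expected number of selected two-point sets lying on a line is at most $m^{d-1}/(32d)$. For each $t$ there are $O_{d,\ell}(m^{t-1})$ sets of $t$ points violating (ii), and each is selected with probability at most $m^{-t}$.

Delete one point from each violation. For large $m$, the expected number of remaining points is at least $m^{d-1}/(8d)$. Fix an outcome with at least this many points and let $A$ consist of any $k$ of them.

Now let $S\ne0$, and write $S=\|S\|_1f_1\otimes\dots\otimes f_d$ with probability vectors $f_j$. Let $y_{-j}$ denote $y$ without its $j$th coordinate. By (i), the map $y\mapsto y_{-j}$ is injective on $A$. So the points of $A$ with $f_j(y_j)<1/\ell$ carry mass at most $\|S\|_1/\ell$. Summing over $j$ gives the second term of the bound.

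The other points of $A$ lie in a product of $d$ sets of size at most $\ell$, so there are at most $\ell^d$ of them. By (ii) and Hall's theorem, we can assign to each of them one of the pairs that it uses, with no pair assigned twice. Split these points into $d$ classes according to the axis of the assigned pair.

For class $j$, view $S$ as a rank-one matrix with rows $y_j$ and columns $y_{-j}$. The points of the class lie in distinct rows and distinct columns. Let $S'$ be $S$ with the entry at $y^*$ set to zero. At most two points of the class other than $y^*$ share a row or column with $y^*$, and each carries mass at most $\|S'\|_2$. By Cauchy–Schwarz, the points outside that row and column carry total mass at most the $\ell^2$ norm of the remaining submatrix, which is at most $\|S'\|_2$. The $d$ classes therefore contribute at most $3d\|S'\|_2$ to $S(A\setminus\{y^*\})$.

It remains to bound $\|S'\|_2$. The tensor $\pi=S^2/\|S\|_2^2$ is a product of probability vectors $\pi_j$, and $\pi_j$ is largest at $y_j^*$. By (i), $\pi(A)\le\pi_j(y_j^*)$ for every $j$. Hence
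$$1-\pi(y^*)\le\sum_j\big(1-\pi_j(y^*_j)\big)\le d\,\pi(A^c).$$
This says that $\|S'\|_2\le\sqrt d\,\|S\mathbb 1_{A^c}\|_2$. ∎

**Proof of Lemma 2.5.** We treat the multi-view model first.

*Construction.* We use a small $\tau>0$ and a large integer $s$, both depending only on $d$ and $\gamma$. Put $L=\tau\sqrt s$ and $\ell=\lceil d(1+L)^2/\tau^2\rceil$. In $\mathbb R^{s+1}$ take the orthonormal vectors $e=(1,0,\dots,0)^\top$ and $g=s^{-1/2}(0,1,\dots,1)^\top$. Set
$$v=e+\tau g,\qquad\Gamma=ee^\top+\tau(eg^\top+ge^\top)=vv^\top-\tau^2gg^\top.$$
Then $\|vv^\top\|_1=(1+L)^2$, $\|\Gamma\|_1=1+2L$ and $\|vv^\top-\Gamma\|_2=\tau^2$.

Let $m=\lfloor b/(s+1)\rfloor$. On each of the first two axes choose $m$ disjoint groups of $s+1$ bins. On every other axis choose $m$ distinct groups of one bin. The products of these groups are *blocks* indexed by $y\in[m]^d$. The restriction $T[y]$ of a tensor to a block is an $(s+1)\times(s+1)$ matrix.

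For small enough $c$, the inequalities $1\le k\le cb^{d-1}$ imply $m\ge m_0(d,\ell)$ and $k\le m^{d-1}/(8d)$. Let $A$ be the set from Lemma 2.4, and let $B$ be the union of the blocks indexed by $A$. Put $a=1/(k(1+L)^2)$ and define
$$G[y]=a\Gamma,\qquad Q[y]=a\,vv^\top\qquad(y\in A),$$
with $G=Q=0$ outside $B$. Then
$$Q\in\mathcal R,\qquad\|G\|_1\le2/L,\qquad|B|=k(s+1)^2,\qquad\|Q-G\|_2=a\tau^2\sqrt k.$$

We require $c\le\tau^2/(1+L)^2$, so that $\|\nu-G\|_2\le a\tau^2\sqrt k$. A minimizer $T$ has $\|\nu-T\|_2\le\|\nu-Q\|_2$, and therefore
$$\|T-G\|_2\le3a\tau^2\sqrt k.\tag{4}$$
From here on we use only (4), the bound $\|T\|_1\le1$, and a decomposition $T=\sum_{i=1}^kT_i$ into nonnegative tensors of rank at most one.

*Most blocks are fitted by one component.* The array $S_i(y)=\|T_i[y]\|_2$ is a nonnegative tensor of rank at most one on $[m]^d$, and $\|S_i\|_1\le\|T_i\|_1$. Let $y^i$ be the position of a largest entry of $S_i$. Since the $T_i$ are nonnegative and $G$ vanishes outside $B$,
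$$\sum_i\|S_i\mathbb 1_{A^c}\|_2^2\le\|T-G\|_2^2.$$
Lemma 2.4, Cauchy–Schwarz and the bound $d/\ell\le a\tau^2k$ now give
$$\sum_iS_i(A\setminus\{y^i\})\le3d^{3/2}\sqrt k\,\|T-G\|_2+d/\ell\le(9d^{3/2}+1)\,a\tau^2k.$$
For $y\in A$ let $M_y=a^{-1}\sum_{i:\,y^i=y}T_i[y]$. By (4) and Cauchy–Schwarz, $\sum_{y\in A}\|T[y]-G[y]\|_2\le3a\tau^2k$. The triangle inequality then yields
$$\sum_{y\in A}\|M_y-\Gamma\|_2\le\kappa\tau^2k,\qquad\kappa=9d^{3/2}+4.$$

Call $y\in A$ *good* if $\|M_y-\Gamma\|_2\le\tau^{3/2}$. At least $(1-\kappa\sqrt\tau)k$ points are good. A good point has $M_y\ne0$, so it equals $y^i$ for at least one $i$. There are only $k$ components, so at least $(1-2\kappa\sqrt\tau)k$ good points equal $y^i$ for exactly one $i$.

*These blocks carry most of the mass.* At such a point the matrix $M=M_y$ has rank one, so
$$g^\top Mg=\frac{(g^\top Me)(e^\top Mg)}{e^\top Me}\ge\frac{(\tau-\tau^{3/2})^2}{1+\tau^{3/2}}\ge\tau^2(1-3\sqrt\tau).$$
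Thus $\|T[y]\|_1\ge a\,s\,g^\top Mg\ge aL^2(1-3\sqrt\tau)$. Summing over these points,
$$T(B)\ge(1-2\kappa\sqrt\tau)(1-3\sqrt\tau)\frac{L^2}{(1+L)^2}.$$
Choose $\tau$ small and then $s$ large, so that this is at least $1-\gamma$ and $2/L\le\gamma$. Finally choose $c$ to meet the requirements above and $c(s+1)^2\le\gamma$.

*The Tucker model.* Here $k\le cb$. Carry out the construction in dimension two, and place $G$, $Q$ and $B$ in the slice $x_3=\dots=x_d=1$. Then $Q\in\mathcal R$, so (4) holds for $T$ and hence for its slice. Grouping the terms of (1) by $i_1$ shows that this slice is a sum of $k$ nonnegative matrices of rank at most one. Its mass is at most one, so the argument above applies to it. ∎

**Proof of Theorem 2.1.** We use two published results.

* *Sign patterns* (Warren's bound, in the form of [11, Corollary 2.1]). Any $N\ge D$ real polynomials of degree at most $d'$ in $D$ variables realize at most $(8ed'N/D)^D$ sign patterns in $\{-,0,+\}^N$.
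* *Relative deviations* [4, Theorem 5.1]. Let $\mathcal A$ be a class of sets with shatter coefficient $\mathbb S$, and let $\mu$ be the empirical measure of $n$ independent samples from $P$. Put $\Delta=2\sqrt{(\log\mathbb S(2n)+\log(4/\beta))/n}$. With probability at least $1-\beta$, every $A\in\mathcal A$ satisfies $P(A)-\mu(A)\le\Delta\sqrt{P(A)}$. The same holds with $P$ and $\mu$ exchanged.

Fix $q\in\mathcal R$ attaining $\eta=\min_{q\in\mathcal R}H^2(p,q)$, and let $P$ be the tensor of bin probabilities of $p$. Let $\mathcal A$ consist of the sets $\{q>\lambda r\}$ and $\{q<\lambda r\}$ for all $r\in\mathcal R$ and $\lambda>0$. After absorbing $\lambda$ into the weights, each $q(x)-\lambda r(x)$ is a polynomial of degree $d+1$ in $D$ variables. Hence
$$\mathbb S(2n)\le2\big(16e(d+1)n/D\big)^D.$$

Take $\beta=e^{-t}/2$. With probability at least $1-e^{-t}$, we have $|\sqrt{\mu(A)}-\sqrt{P(A)}|\le\Delta$ for all $A\in\mathcal A$. Here $\Delta^2$ is at most an absolute constant times $\delta=(D\log(edn/D)+t)/n$. The triangle inequality in $L^2$ on the union of the bins in $A$ also gives $|\sqrt{P(A)}-\sqrt{q(A)}|\le\sqrt\eta$.

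So both assumptions of Lemma 2.3 hold with $\nu=\mu$, $r=V_n^{\rm KL}$ and $\varepsilon^2=C_1(\eta+\delta)$, for an absolute constant $C_1\ge1$. If $\varepsilon\le1/2$, the theorem follows from that lemma and $H(p,r)\le\sqrt\eta+H(q,r)$. If $\varepsilon>1/2$, it follows from $H^2\le2$. ∎

**Proof of Corollary 2.1.** When $b,k\to\infty$, Lemmas 2.8 and 2.9 of [19] give $\min_{q\in\mathcal R}\|p-q\|_1\to0$ for every $p\in\mathcal D_d$. Theorem 2.1 with $t=\sqrt n$ then proves the first claim. If $b\to\infty$ and $n/b\to\infty$, the choice $k=\lceil(n/b)^{1/(2d)}\rceil$ satisfies its hypotheses, because $D\le(d+1)bk^d$.

Conversely, $b\to\infty$ is needed to approximate the density $2x_1$. By Lemma 2.2, the first marginal of $V_n^{\rm KL}$ is a standard one-dimensional histogram. Its universal consistency requires $n/b\to\infty$ [8]. ∎

**Proof of Theorem 2.2.** Label the bins $-1,0,1$. Let $u$ be uniform on $\{\pm1\}^d$, and let $\delta_0$ be the point mass at the cell $0=(0,\dots,0)$. Take $J=\{1,2\}$ in the multi-view model and $J=[d]$ in the Tucker model. Define
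$$\theta^2=\frac d8\,\eta\log\frac1\eta,\qquad q(x)=u(x)\Big(1+\theta\prod_{j\in J}x_j\Big),\qquad p=(1-\eta)q+\eta\delta_0,$$
with $\eta\le1/4$ small enough that $0<\theta\le1$.

We have $q\in\mathcal R$. In the multi-view case this follows by conditioning on $x_1$. In the Tucker case it holds because $q$ uses only two bins on each axis. Also $\|p-q\|_1=2\eta$.

Let $r$ minimize $\mathrm{KL}(p\|r)$ over $\mathcal R$. Comparing with $(1-\eta)u+\eta\delta_0\in\mathcal R$ gives
$$\mathrm{KL}(p\|r)\le\mathrm{KL}(q\|u)\le\chi^2(q\|u)=\theta^2.\tag{5}$$
Suppose that $\|r-p\|_1\le\theta/4$. By Lemma 2.2, under $r$ each coordinate $x_j$ has mean zero and equals $0$ with probability $\eta$. For $j\in J$ put $Y_j=\prod_{l\in J\setminus\{j\}}x_l$. Then
$$\mathrm{Cov}_r(x_j,Y_j)\ge(1-\eta)\theta-\theta/4\ge\theta/2.$$

Let $Z_j\in\{1,2\}$ be the latent index that selects the factor on axis $j$, and let its probabilities be $w$ and $1-w$. The variables $x_j$ and $Y_j$ lie in $[-1,1]$ and are independent given $Z_j$. Their covariance is therefore at most $4w(1-w)$. So both values of $Z_j$ have probability at least $\theta/8$. This holds for every $j\in[d]$, since in the multi-view model all the $Z_j$ coincide.

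It follows that every factor gives mass at most $8\eta/\theta$ to bin $0$, and so $r(0)\le\eta(8\eta/\theta)^{d-1}$. All terms of $\mathrm{KL}(p\|r)=\sum_x(p\log(p/r)-p+r)(x)$ are nonnegative. Keeping only the term at $0$,
$$\mathrm{KL}(p\|r)\ge\eta\Big((d-1)\log\frac\theta{8\eta}-1\Big)=\Big(\frac{d-1}2+o(1)\Big)\eta\log\frac1\eta\qquad(\eta\to0).$$
For small $\eta$ this contradicts (5). Hence every minimizer has $\|r-p\|_1>\theta/4\ge\frac1{12}\sqrt{d\eta\log(1/\eta)}$.

Almost surely $\mu\to p$, and $\mu$ is supported within the support of $p$. Suppose that $V_n^{\rm KL}\to r$ along a subsequence. For every $T\in\mathcal R$, along that subsequence,
$$p(\log r)\ge\limsup\mu(\log V_n^{\rm KL})\ge\lim\mu(\log T)=p(\log T).$$
So every limit point of $V_n^{\rm KL}$ is a minimizer, and compactness of $\mathcal R$ finishes the proof. ∎

**Proof of Theorem 2.3(a).** The risk $R_n(p)=\mathbb E_p\|V_n^{\rm LS}-p\|_1$ satisfies $|R_n(p)-R_n(p')|\le(2n+1)\|p-p'\|_1$. So the sets
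$$U_j=\{p\in\mathcal D_d:\ R_n(p)>2-1/j\ \text{ for some }n\ge j\}$$
are open. The space $\mathcal D_d$ is complete, so by Baire's theorem it suffices to show that each $U_j$ is dense.

Fix a bounded density $p_0$ and $\gamma\in(0,1)$. Pass to a subsequence on which $k/n\to0$ and $k/k_{\max}\to0$. For large $n$ take $G$ and $B$ from Lemma 2.5. Viewing $G$ as a piecewise constant function, set
$$p_n=(1-\|G\|_1)\,p_0+G.$$
Then $\|p_n-p_0\|_1\le2\gamma$. Let $P_n$ be the tensor of bin probabilities of $p_n$. When we sample from $p_n$,
$$\mathbb E\|\mu-G\|_2\le\mathbb E\|\mu-P_n\|_2+\|P_n-G\|_2\le n^{-1/2}+\big(\|p_0\|_\infty b^{-d}\big)^{1/2}=o(k^{-1/2}).$$

By Markov's inequality and Lemma 2.5, $V_n^{\rm LS}(B)\ge1-\gamma$ with probability tending to one. On the other hand, $P_n(B)\le\gamma+\gamma\|p_0\|_\infty$. Therefore
$$R_n(p_n)\ge2\big(1-2\gamma-\gamma\|p_0\|_\infty\big)-o(1).$$
For small $\gamma$ and large $n$ this gives $p_n\in U_j$. So $p_0$ lies in the closure of $U_j$, and bounded densities are dense in $\mathcal D_d$. ∎

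**Proof of Theorem 2.3(b).** Put $N=b^d$. Pass to a subsequence on which $n\le CN$ and $k\ge c\min\{n,k_{\max}\}$, for constants $C\ge1$ and $0<c\le1$. On it, $b\to\infty$. Sample from the uniform density, whose tensor we denote by $u$. Put $E=\mu-u$ and
$$F(T)=\|E\|_2^2-\|\mu-T\|_2^2=2\langle E,T-u\rangle-\|T-u\|_2^2.$$
The estimator $V=V_n^{\rm LS}$ maximizes $F$ over $\mathcal R$.

*A lower bound on $F(V)$.* In the multi-view model, call a set of cells *admissible* if it is a union of at most $k-1$ lines. In the Tucker model, call it admissible if it is a product of sets of size at most $k-1$. Any mixture of $u$ with a distribution on an admissible set lies in $\mathcal R$.

We choose a part $\nu\le\mu$ of the sample that is supported on an admissible set. If $k\ge cn$, let $\nu$ be the contribution of the first $\min\{k-1,n\}$ observations. Otherwise $k\ge ck_{\max}$, and we let $\nu$ be the restriction of $\mu$ to a fixed admissible set of largest size. In both cases $\mathbb E\|\nu\|_1\ge\gamma:=(c/2)^d$ for large $n$.

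Given $X_i$, the value of $E$ at the cell of $X_i$ has conditional mean $(1-1/N)/n$. Hence $\mathbb E\langle E,\nu\rangle\ge\gamma/(2n)$. Also $\mathbb E\|\mu\|_2^2\le1/n+1/N\le(1+C)/n$.

For $t\in[0,1]$, the tensor $T=u+t(\nu-\|\nu\|_1u)$ lies in $\mathcal R$. Since $\langle E,u\rangle=0$ and $\|\nu-\|\nu\|_1u\|_2\le\|\nu\|_2\le\|\mu\|_2$, we have $F(T)\ge2t\langle E,\nu\rangle-t^2\|\mu\|_2^2$. Taking $t=\gamma/(2+2C)$ gives
$$n\,\mathbb EF(V)\ge\frac{\gamma^2}{4(1+C)}.\tag{6}$$

*An upper bound on $F(V)$.* For real $x,y$ and $\lambda>0$ we have $2xy-y^2\le2\lambda|y|+(|x|-\lambda)_+^2$. Take $\lambda=M/n$ with $M\ge C$, so that $\lambda\ge1/N$. Writing $Y_x=n\mu(x)$, we obtain
$$nF(V)\le2M\|V-u\|_1+\frac1n\sum_x(Y_x-M)_+^2\le2M\|V-u\|_1+\frac1{nM}\sum_xY_x^3.$$
Each $Y_x$ is binomial with mean $n/N\le C$, so $\mathbb EY_x^3\le(n/N)(1+3C+C^2)$. Thus
$$n\,\mathbb EF(V)\le2M\,\mathbb E\|V-u\|_1+\frac{1+3C+C^2}M.$$
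Fix $M$ so that the last term is at most half the right side of (6). Then $\mathbb E\|V-u\|_1$ is bounded away from zero along the subsequence. ∎

**Proof of Corollary 2.2.** For sufficiency take $k=k_{\max}$, so that $V_n^{\rm LS}=\mu$, and apply [8]. Conversely, suppose that $V_n^{\rm LS}$ is universally consistent. Then $b\to\infty$, as in Corollary 2.1. Theorem 2.3(a) gives $\liminf k/\min\{n,k_{\max}\}>0$, and Theorem 2.3(b) then gives $n/b^d\to\infty$. In particular, $\min\{n,k_{\max}\}=k_{\max}$ for large $n$, which proves the last claim. ∎

**Proof of Proposition 2.1.** Put $d_0=\lfloor(d-1)/2\rfloor$ and
$$\sigma=2e\|p\|_\infty b^{-d_0}+\frac{2\log_2n}n.$$
Since $d_0/(2d-2)\ge1/6$, the hypothesis implies $n^2\sigma^{2+1/(d-1)}\to0$.

Consider the marginal on any $d_0$ axes. Its cell probabilities $\pi$ are at most $\|p\|_\infty b^{-d_0}$. We sum the bound $\Pr(\mathrm{Bin}(n,\pi)\ge t)\le(en\pi/t)^t$ over these cells with $t=n\sigma$. The total is at most $(en/t)2^{1-t}$, which tends to zero. So with probability tending to one, every marginal of $\mu$ on at least $d_0$ axes has all entries at most $\sigma$. We work on this event.

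Write $V=V_n^{\rm LS}=f_1\otimes\dots\otimes f_d$ and $g_j=\bigotimes_{l\ne j}f_l$. Let $\mu_{-j}$ be $\mu$ with axis $j$ summed out. Both $\mu$ and $\mu_{-j}$ can be unfolded into matrices with at least $d_0$ axes on each side. These nonnegative matrices have row and column sums at most $\sigma$, so their operator norms are at most $\sigma$. Hence
$$\langle\mu,V\rangle\le\sigma\|V\|_2,\qquad\langle\mu_{-j},g_j\rangle\le\sigma\|g_j\|_2.\tag{7}$$

Let $\alpha=n^{-1/d}$, and note that $b\alpha^2\to\infty$. Let $T$ be the product histogram whose $j$th factor puts weight $\alpha$ on the bin containing the $j$th coordinate of $X_1$ and spreads weight $1-\alpha$ uniformly. Then $\langle\mu,T\rangle\ge n^{-2}$ and $\|T\|_2^2\le(\alpha^2+1/b)^d=(1+o(1))n^{-2}$. Optimality of $V$ gives
$$2\langle\mu,V\rangle\ge2\langle\mu,T\rangle-\|T\|_2^2\ge(1-o(1))n^{-2}.$$
By (7), $\|V\|_2\ge1/(3\sigma n^2)$ for large $n$.

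Since $\prod_j\|g_j\|_2=\|V\|_2^{d-1}$, some $j$ has $\|g_j\|_2\ge\|V\|_2^{(d-1)/d}$. For this $j$, (7) gives
$$\xi:=\frac{\langle\mu_{-j},g_j\rangle}{\|g_j\|_2^2}\le\frac\sigma{\|g_j\|_2}\le\big(3n^2\sigma^{2+1/(d-1)}\big)^{(d-1)/d}\to0.$$

With the other factors fixed, $f_j$ is the Euclidean projection onto the probability simplex of the vector
$$i\mapsto\|g_j\|_2^{-2}\sum_{x:\,x_j=i}\mu(x)\,g_j(x_{-j}).$$
This vector is nonnegative and has total mass $\xi\le1$, so the projection adds $(1-\xi)/b$ to every entry. Therefore $f_j$ is within $2\xi$ of the uniform vector in $\ell^1$. ∎
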